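# The Cost of a Missing Label in Learning from Similarity-Confidence and Confidence-Difference

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak labels on data pairs are useful when class labels are hard to obtain. SconfConfDiff classification (Tate et al., 2025) learns from two such labels, similarity-confidence and confidence-difference. However, it requires both labels on every pair, and label noise adds a non-vanishing term to its error bound. In this paper, we determine how far these two limitations can be removed together when the noise comes from an annotator with a known calibration map. Suppose that $n$ pairs carry both labels and that, for each label, $N$ further pairs carry that label alone. Pairs with both labels undo the miscalibration exactly. With balanced classes, the minimax estimation error is of order $(n+1)^{-1/2}$ for every $N$, unless the calibration map is linear, a sine, or a hyperbolic sine. With unbalanced classes, the gain from the remaining pairs is governed by the best polynomial approximation of the map. In particular, for temperature scaling with temperature $T>1$, the minimax error is of order $(n+1)^{-1/2}\log^{-2/T}(e+N/(n+1))$. Hence, placing the two labels on the same pair can save exponentially many pairs, and it can be necessary for learning at all.

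## 1. Introduction

Accurate class labels are costly in many applications, and Weakly Supervised Learning (WSL) replaces them with cheaper signals. Several recent methods attach these signals to pairs of instances. Similarity-Confidence (Sconf) learning uses the probability that two instances share a class (Cao et al., 2021). Confidence-Difference (ConfDiff) classification uses the difference between their posterior probabilities (Wang et al., 2023). Tate et al. (2025) assign both labels to each pair, derive unbiased risk estimators, and obtain an estimation error of order $1/\sqrt n$.

ConfDiff alone attains the same order, so this guarantee does not show what is gained by having two labels on one pair. The analysis also has two limitations. Under label noise, the bound contains the mean absolute error of the labels, which does not decrease with $n$. In addition, pairs with a missing label are not covered, and they are left as future work.

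In this paper, we study the two limitations together for a standard kind of systematic noise, miscalibration. The annotator computes both labels from a distorted confidence, and the learner knows the distortion. For a pointwise confidence label, this noise would be harmless, since the distortion could be inverted. For pairwise labels, the answer depends on whether the two labels are on the same pair.

Our findings are summarized in Table 1. Section 3.1 shows that two labels on one pair can be recalibrated exactly. Section 3.2 treats balanced classes and identifies all calibration maps for which pairs with a missing label permit learning. Sections 3.3 and 3.4 give upper and lower bounds for unbalanced classes, and Section 3.5 determines the rate for temperature scaling. Section 4 gives an example that can be checked by hand.

**Table 1.** Minimax estimation error with $n$ pairs carrying both labels and $N$ pairs carrying each single label, where $\Lambda=\log(e+N/(n+1))$.

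| Class prior | Calibration map | Minimax error |
|---|---|---|
| Balanced | Linear, sine, hyperbolic sine | $\to0$ as $N\to\infty$, even if $n=0$ |
| Balanced | Every other map | $\asymp(n+1)^{-1/2}$ for all $N$ |
| Unbalanced | Temperature $T>1$ | $\asymp(n+1)^{-1/2}\Lambda^{-2/T}$ |
| Unbalanced, known up to a fixed tolerance | Piecewise linear with a kink | $\asymp(n+1)^{-1/2}\Lambda^{-1}$ |

## 2. Related Works and Preliminaries

This section fixes the notation, defines the problem, and credits the techniques that we use.

### 2.1 Ordinary Binary Classification Setting

Let $(x,y)\in\mathbb R^d\times\{-1,+1\}$ follow an unknown distribution $p$ with class priors $\pi_\pm$. We write
$$u(x)=2p(y=+1\mid x)-1,\qquad m=\mathbb E[u(x)]=\pi_+-\pi_-.$$
The 0-1 risk of a classifier $g:\mathbb R^d\to\{-1,+1\}$ is
$$R(g)=\tfrac12(1-M(g)),\qquad M(g)=\mathbb E[u(x)g(x)].$$

We fix a class $\mathcal G$ of classifiers with finite VC dimension, under the usual measurability conditions. We assume that there are three disjoint balls $S_1,S_2,S_3$ such that every assignment of signs to the balls is realized in $\mathcal G$. Halfspaces in $\mathbb R^2$ are an example.

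### 2.2 SconfConfDiff Classification

The instances $x,x'$ of a pair are drawn independently from $p(x)$. With $u=u(x)$ and $u'=u(x')$, similarity-confidence and confidence-difference are
$$s=\tfrac12(1+uu'),\qquad c=\tfrac12(u'-u).$$
Tate et al. (2025) propose two unbiased risk estimators, both affine in $(s,c)$. Their Theorem 3.5 gives the $1/\sqrt n$ bound, their Theorem 3.7 treats noise, and their Appendix C.2 raises the problem of missing labels. A hard-label counterpart is studied by Tate et al. (2026). We are not aware of an earlier minimax lower bound for this setting.

### 2.3 Miscalibrated and Missing Labels

A *calibration map* is an odd, continuous, strictly increasing bijection $F$ of $[-1,1]$. Oddness means that the annotator treats the two classes symmetrically. The annotator holds a score $t(x)$ with $u(x)=F(t(x))$ and reports
$$\bar s=\tfrac12(1+tt'),\qquad \bar c=\tfrac12(t'-t).$$
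For example, temperature scaling (Guo et al., 2017) corresponds to
$$F_T(t)=\tanh\big(\operatorname{artanh}(t)/T\big),$$
and $T>1$ describes an overconfident annotator.

The dataset consists of $n$ *complete* pairs $(x,x',\bar s,\bar c)$, $N$ pairs $(x,x',\bar s)$, and $N$ pairs $(x,x',\bar c)$, all independent. We call the last two kinds *incomplete*. The learner knows $F$ and a closed interval $\Pi\ni\pi_+$. If $\Pi$ is a single point, the class prior is known exactly. The minimax estimation error is
$$\mathcal E(n,N)=\inf_{\hat g}\ \sup_{p:\ \pi_+\in\Pi}\Big(\mathbb E[R(\hat g)]-\inf_{g\in\mathcal G}R(g)\Big).$$
The infimum is over all learners, including randomized ones and those with outputs outside $\mathcal G$.

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, and define
$$A_k(H;J)=\min_{P\in\mathcal P_k}\max_J|H-P|,\qquad A_k(F)=A_k(F;[-1,1]),\qquad \Lambda=\log\Big(e+\frac N{n+1}\Big).$$
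Positive constants $C,\gamma$, and those implicit in $\asymp$, depend only on $F,\Pi,\mathcal G$ and may change from line to line.

### 2.4 Related Techniques

Ushio et al. (2025) study monotone distortion of pointwise soft labels for Bayes error estimation. The global sign ambiguity of similarity labels is analyzed by Bao et al. (2022). Failures of identifiability from sums of independent copies appear in Meister (2007).

Our proofs borrow several ideas. Reflecting one factor of a convolution preserves the law of differences, as in the theory of homometric sets (Rosenblatt and Seymour, 1982). Random fine structure in a regression function is used for lower bounds by Robins and Ritov (1997). The duality between moment matching and polynomial approximation comes from functional estimation (Lepski et al., 1999; Cai and Low, 2011), where complex-analytic stability bounds are also used (Polyanskiy and Wu, 2019). Equation (3) below is a local form of Wilson's functional equation (Aczél, 1966). What is specific to our problem is that the hard distributions must hide from products and from differences simultaneously, while respecting the class prior.

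## 3. The Proposed Method and Analysis

We first treat complete pairs and then quantify what incomplete pairs add. All proofs are in Appendix A.

### 3.1 Recalibration of Complete Pairs

**Theorem 3.1.** *Let $z_\pm=-\bar c\pm\sqrt{\bar c^2+2\bar s-1}$. Then $\{z_+,z_-\}=\{t,-t'\}$, and the noise-free labels are*
$$s=\tfrac12\big(1-F(z_+)F(z_-)\big),\qquad c=-\tfrac12\big(F(z_+)+F(z_-)\big).\tag{1}$$

Thus, when all pairs are complete, the estimators of Tate et al. (2025) can be applied to (1), and miscalibration contributes nothing to the error.

### 3.2 Estimation Error Analysis with Balanced Classes

We call $F$ *exceptional* if it is one of
$$t,\qquad \frac{\sinh\omega t}{\sinh\omega}\quad(\omega>0),\qquad \frac{\sin\omega t}{\sin\omega}\quad(0<\omega\le\pi/2).$$

**Theorem 3.2.** *Let $\Pi=\{1/2\}$.*

1. *If $F$ is not exceptional, then $\mathcal E(n,N)\asymp(n+1)^{-1/2}$ for all $n,N\ge0$.*
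2. *If $F$ is exceptional, then $\mathcal E(0,N)\le CN^{-1/4}$. Unless $F(t)=\sin(\pi t/2)$, we also have $\mathcal E(0,N)\le CN^{-1/2}$.*

A missing label is harmless for a calibrated annotator, since ConfDiff alone suffices. Theorem 3.2 shows that this is a special property of a one-parameter family of maps. Outside that family, unlimited incomplete pairs of both kinds improve the error by at most a constant factor. The same construction restricts the form of unbiased risk estimators.

**Corollary 3.3.** *If $F$ is not exceptional, there is $g\in\mathcal G$ for which no bounded measurable $\psi_1,\psi_2$ satisfy*
$$\mathbb E[\psi_1(x,x',\bar s)+\psi_2(x,x',\bar c)]=R(g)$$
*for all distributions with $\pi_+=1/2$.*

Both estimators of Tate et al. (2025) are additive in this sense, and they remain so if each label is corrected separately. An interaction between the labels, such as (1), is therefore necessary.

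### 3.3 Upper Bound with Unbalanced Classes

We now take $\Pi\subset(1/2,1)$. The case $\Pi\subset(0,1/2)$ follows by exchanging the classes.

Our learner writes $F=P+r$, where $P$ is a best polynomial approximation of degree about $\Lambda$. It estimates $\mathbb E[g(x)P(t)]$ from the pairs labeled with $\bar s$, and the small remainder $\mathbb E[g(x)r(t)]$ from the complete pairs. It then maximizes the sum over $\mathcal G$.

**Theorem 3.4.** *Let $\Pi\subset(1/2,1)$. For every calibration map $F$ and all $n,N\ge0$,*
$$\mathcal E(n,N)\le\frac{C}{\sqrt{n+1}}\Big(A_{\lfloor\gamma\Lambda\rfloor}(F)+e^{-\Lambda/4}\Big).$$

In contrast to the balanced case, incomplete pairs alone always give consistency.

### 3.4 Lower Bound with Unbalanced Classes

The polynomial approximation error in Theorem 3.4 is also a barrier for every other learner.

**Theorem 3.5.** *Let $\Pi\subset(1/2,1)$ have positive length, and let $F$ be real-analytic near $0$. For all $n,N\ge0$,*
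$$\mathcal E(n,N)\ge\frac{\gamma}{\sqrt{n+1}}\Big(A_{\lceil C\Lambda\rceil}(F)-e^{-\Lambda}\Big).$$

**Corollary 3.6.** *Under the assumptions of Theorem 3.5, the following hold.*

1. *If $A_k(F)\asymp k^{-\beta}$ for some $\beta>0$, then $\mathcal E(n,N)\asymp(n+1)^{-1/2}\Lambda^{-\beta}$. This holds with $\beta=1$ for every non-identity piecewise linear $F$ with finitely many pieces.*
2. *We have $\mathcal E(0,N)=O(N^{-\beta})$ for some $\beta>0$ if and only if $F$ extends analytically to a neighborhood of $[-1,1]$.*

### 3.5 Analysis of Temperature Scaling

For an overconfident annotator, we obtain the rate even when the class prior is known exactly.

**Theorem 3.7.** *Let $F=F_T$ with $T>1$, and let $\Pi=\{\pi_+\}$ with $0<\pi_+<1$. For all $n,N\ge0$,*
$$\mathcal E(n,N)\asymp\begin{cases}(n+1)^{-1/2},&\pi_+=1/2,\\[2pt](n+1)^{-1/2}\Lambda^{-2/T},&\pi_+\ne1/2.\end{cases}$$

With complete pairs alone, error $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ pairs. With incomplete pairs alone, it takes $\exp(\Theta(\varepsilon^{-T/2}))$ pairs if the classes are unbalanced. If they are balanced and $\varepsilon$ is small, no number suffices.

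## 4. Numerical Example

Let $F(t)=t+\varepsilon\sin2\pi t$ with $0<\varepsilon\le1/(2\pi)$, so that each reported label is within $\varepsilon$ of the true label. Give $S_1$ and $S_2$ equal mass, and distribute the scores as follows.

| Region | Scores | Probabilities | Mean of $u$ |
|---|---|---|---|
| $S_1$ | $1/4,\ -1/2$ | $2/3,\ 1/3$ | $2\varepsilon/3$ |
| $S_2$ | $3/4,\ -1/4,\ 0,\ -1$ | $1/3,\ 1/3,\ 1/6,\ 1/6$ | $-2\varepsilon/3$ |

A second distribution is obtained by negating every score. Both have $\pi_+=1/2$, and they favor opposite predictions on each region.

Negation does not change products of scores. A score in $S_2$ is distributed as a score in $S_1$ plus an independent fair $\pm1/2$. Hence the difference of two scores has a symmetric law for each choice of regions, and negation does not change this law either. Lemma A.1 then gives $\mathcal E(0,N)\ge\varepsilon/6$ for all $N$. An error term linear in the noise is thus unavoidable without complete pairs.

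A complete pair can separate the two distributions. Under the first, a pair lies in $S_1\times S_2$ and has $(\bar s,\bar c)=(19/32,1/4)$ with probability $1/18$. Under the second, each of these two values occurs on $S_1\times S_2$, but they never occur together.

## 5. Conclusion

We quantified the value of placing similarity-confidence and confidence-difference on the same pair. Complete pairs remove the effect of a known miscalibration. Incomplete pairs do not change the rate for balanced classes, apart from three explicit types of calibration map. For unbalanced classes, they give only a logarithmic gain under overconfident temperature scaling. The dependence on the VC dimension and the transition as $\pi_+\to1/2$ remain open.

## Impact Statement

This work is theoretical. It suggests that, when annotators may be miscalibrated, both questions should be asked about the same pair.

## A. Proof of Section 3

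For a signed measure $\mu$, let $\|\mu\|$ be the total mass of $|\mu|$. We write $\mu\perp\mathcal V$ if every function in $\mathcal V$ has $\mu$-integral zero. We use the following classical facts.

**(F1)** (van der Vaart and Wellner, 1996.) For i.i.d. $(x_i,W_i)$ with $|W_i|\le1$,
$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^nW_ig(x_i)-\mathbb E[Wg(x)]\Big|\le\frac C{\sqrt n}.$$
Moreover, a maximizer of any estimate $\widehat M$ over $\mathcal G$ has estimation error at most $\sup_{\mathcal G}|\widehat M-M|$. If no maximizer exists, we maximize up to an arbitrarily small tolerance.

**(F2)** (Hahn–Banach.) Let $\mathcal V\subset C(J)$ be a finite-dimensional subspace and $H\notin\mathcal V$. There is $\mu\perp\mathcal V$ with $\|\mu\|=1$ and $\int H\,d\mu=\operatorname{dist}(H,\mathcal V)$. If $J=-J$, $H$ is odd, and $\mathcal V$ is invariant under reflection, then $\mu$ can be replaced by its odd part.

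**(F3)** (Jackson, Markov, Bernstein; see DeVore and Lorentz, 1993.)

- If $H$ is $1$-Lipschitz, then $A_k(H;[-1,1])\le C/k$. Also, $A_k(|\cdot|;[-1,1])\asymp1/k$.
- For $H\in C^2$, $A_k(H;[-\rho,\rho])\le Ck^{-2}\max_\vartheta|\partial_\vartheta^2H(\rho\cos\vartheta)|$.
- For $P\in\mathcal P_k$, $\|P'\|_\infty\le k^2\|P\|_\infty/\rho$ on $[-\rho,\rho]$.
- If $P\in\mathcal P_k$ is bounded by $1$ on an interval $J$, it is bounded by $C_J^k$ on the complex unit disc.
- $A_k(H;J)$ decays geometrically if and only if $H$ extends analytically to a neighborhood of $J$.

### A.1 Proof of Theorem 3.1

The numbers $t$ and $-t'$ have sum $-2\bar c$ and product $1-2\bar s$. They are therefore the roots $z_\pm$ of $z^2+2\bar cz+1-2\bar s$. Since $F$ is odd, $\{F(z_+),F(z_-)\}=\{u,-u'\}$, which gives (1). ∎

### A.2 Lemmas for the Lower Bounds

Fix probabilities $w_1,w_2,w_3$ and, for $\theta=\pm1$, laws $\nu_i^\theta$ on $[-1,1]$. In the *auxiliary model*, each instance picks a ball $S_i$ with probability $w_i$, a uniform point $x\in S_i$, and an independent score $t\sim\nu_i^\theta$. Its class label has conditional mean $F(t)$. Let $Q^\theta$ be the law of the dataset, and let $\mu_i^\theta=\int F\,d\nu_i^\theta$.

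**Lemma A.1.** *Suppose that $\mu_1^\theta=\theta D$ and $\frac12(1+\sum_iw_i\mu_i^\theta)\in\Pi$ for both $\theta$. Then*
$$\mathcal E(n,N)\ge\tfrac12w_1|D|\big(1-\mathrm{TV}(Q^+,Q^-)\big).$$

*Proof.* Let $g_\theta\in\mathcal G$ have the sign of $\mu_i^\theta$ on each $S_i$. In the auxiliary model, any classifier $g$ with average $\bar g$ on $S_1$ satisfies
$$R(g)-R(g_\theta)\ge\tfrac12w_1(|D|-\theta D\bar g).$$
For the output of a learner, $|\mathbb E_{Q^+}\bar g-\mathbb E_{Q^-}\bar g|\le2\,\mathrm{TV}(Q^+,Q^-)$. Averaging over $\theta$ proves the bound in the auxiliary model.

It remains to make the score a function of $x$. Let $v_i:S_i\to[0,1)$ map the uniform law to the uniform law, and let $q_i^\theta$ be the quantile function of $\nu_i^\theta$. Take independent uniform $U_{ij}\in[0,1)$ for $0\le j<L$, and set
$$t(x)=q_i^\theta\big((Lv_i(x)+U_{ij})\bmod1\big)\quad\text{for }x\in S_i,\ \lfloor Lv_i(x)\rfloor=j.$$
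For every $U$, the score on $S_i$ has law $\nu_i^\theta$. Hence the class prior and $R(g_\theta)$ are exactly those of the auxiliary model.

Now average over $U$. If the training instances and a test instance lie in distinct pieces $(i,j)$, their scores are conditionally independent with the required laws. This fails with probability at most $(2n+4N+1)^2/L$. Letting $L\to\infty$ completes the proof. ∎

The next lemma shows that a Gaussian partner hides a measure with vanishing moments from each of the two labels.

**Lemma A.2.** *Let $k\ge1$, let $\mu\perp\mathcal P_k$ be supported on $[a-\rho,a+\rho]$ with $\|\mu\|\le1$, and let $\zeta=\mathcal N(b,1/k)$.*

1. *If $\rho\le1/8$, the image of $\mu\otimes\zeta$ under $(t,z)\mapsto t-z$ has norm at most $e^{-k}$.*
2. *If $0<\rho\le|a|/8$ and $|b|\le1$, the same holds for $(t,z)\mapsto tz$.*

*Proof.* The image has density $v\mapsto\int q_t(v)\,d\mu(t)$, where $q_t$ is the density of $t-Z$ or $tZ$ for $Z\sim\zeta$. We extend $q_t$ to complex $t$.

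For differences, $q_t$ is entire in $t$, and $\|q_t\|_{L^1}=e^{k(\operatorname{Im}t)^2/2}$. Put $R=1/2$.

For products, assume $a>0$ by symmetry and put $R=a/2$. Then
$$q_t(v)=\sqrt{k/2\pi}\;t^{-1}\exp\big(-k(v/t-b)^2/2\big).$$
On $|t-a|\le R$, the angle $\vartheta=\arg t$ satisfies $|\vartheta|\le\pi/6$. A Gaussian integral gives
$$\|q_t\|_{L^1}=(\cos2\vartheta)^{-1/2}\exp\Big(\frac{kb^2\sin^2\vartheta}{2\cos2\vartheta}\Big).$$

In both cases, $\rho\le R/4$ and $\|q_t\|_{L^1}\le\sqrt2e^{k/4}$ on $|t-a|\le R$. By Cauchy's formula, the $j$th Taylor coefficient of $q_t$ at $a$ has $L^1$ norm at most $\sqrt2e^{k/4}R^{-j}$. The measure $\mu$ annihilates the terms with $j\le k$. The others contribute at most
$$\sqrt2e^{k/4}\sum_{j>k}4^{-j}\le e^{-k}.\qquad∎$$

For $a\ge0$, define the odd function
$$G_a(v)=\tfrac12\big(F(v+a)+F(v-a)\big),\qquad|v|\le1-a.$$

**Lemma A.3.** *Let $o$ be an odd signed measure on $[-\rho,\rho]$ with $\|o\|=1$. Let $a_1,a_2\in[0,1-\rho]$ and $\Delta_i=\int G_{a_i}\,do$. Then*
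$$\mathcal E(n,N)\ge\gamma|\Delta_1|/\sqrt{n+1}$$
*in each of the following cases, where $\gamma$ and $C_0$ depend only on $F$ and $\Pi$.*

- *(a) $\Pi=\{1/2\}$ and $\Delta_1+\Delta_2=0$.*
- *(b) $\Pi\subset(1/2,1)$, $a_1,a_2\ge8\rho$, and $o\perp\mathcal P_k$ for some $k\ge C_0\Lambda$. In addition, either $\Pi$ has positive length or $\Delta_1+\Delta_2=0$.*

*Proof.* Let $\epsilon=\epsilon_0/\sqrt{n+1}$ for a small constant $\epsilon_0\le1/2$. Let $V$ have law $|o|+\theta\epsilon o$, and let $\sigma$ be an independent fair sign. For $i=1,2$, define $\nu_i^\theta$ as the law of $V+\sigma a_i$. Since $|o|$ is even, $\mu_i^\theta=\theta\epsilon\Delta_i$. We take $w_1=w_2=(1-w_3)/2$, and a law $\nu_3$ that does not depend on $\theta$.

*Class prior.* In case (a), take $w_3=0$. The prior is then $1/2$.

In case (b), let $(1+\bar m)/2$ be the midpoint of $\Pi$, and fix $b\in(0,1)$ with $F(b)>\bar m$. Let $\nu_3$ be $\mathcal N(b,1/k)$ clipped to $[-1,1]$. For $C_0$ large, $\mu_3\ge(F(b)+\bar m)/2$. Thus $w_3=\bar m/\mu_3$ is bounded away from $1$, and
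$$m=\bar m+w_1\theta\epsilon(\Delta_1+\Delta_2).$$
Since $|\Delta_i|\le1$, the prior lies in $\Pi$ under either alternative in (b), provided that $\epsilon_0$ is small.

We next bound the divergence of the labels of a pair, conditionally on its two balls. The features carry no further information about $\theta$.

*Complete pairs.* The likelihood ratio of the two scores differs from $1$ by at most $\big(\frac{1+\epsilon}{1-\epsilon}\big)^2-1\le16\epsilon$. This bound passes to the laws $\lambda^\pm$ of any function of the scores. Hence
$$\mathrm{KL}(\lambda^+\|\lambda^-)\le\chi^2(\lambda^+\|\lambda^-)\le16\epsilon\|\lambda^+-\lambda^-\|\le256\epsilon^2.\tag{2}$$

*Incomplete pairs within $S_1\cup S_2$.* Changing $\theta$ reflects both score laws, so the law of $tt'$ is unchanged. The difference $t-t'=V-V'+\sigma a_i-\sigma'a_j$ has a symmetric law, which is also unchanged. These pairs contribute zero, as do pairs within $S_3$.

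*Incomplete pairs between $S_i$ and $S_3$.* These occur only in case (b). The measure $\nu_i^+-\nu_i^-$ is $\epsilon$ times the sum of the translates of $o$ by $a_i$ and $-a_i$. Lemma A.2 applies to both translates, and
$$\|\nu_3-\mathcal N(b,1/k)\|\le4e^{-k(1-b)^2/2}.$$
Thus, for either label, $\|\lambda^+-\lambda^-\|\le C\epsilon e^{-\gamma k}$. By (2), the divergence is at most $C\epsilon^2e^{-\gamma k}$.

For $C_0$ large, $Ne^{-\gamma k}\le n+1$. In both cases, therefore, $\mathrm{KL}(Q^+\|Q^-)\le C\epsilon_0^2$. For $\epsilon_0$ small, Pinsker's inequality gives $\mathrm{TV}(Q^+,Q^-)\le1/2$. Lemma A.1 with $D=\epsilon\Delta_1$ finishes the proof. ∎

### A.3 Proof of Theorem 3.2 and Corollary 3.3

**Upper bound in part 1.** By Theorem 3.1, a complete pair reveals $W=u-u'$. Since $m=0$, we have $\mathbb E[Wg(x)]=M(g)$, and (F1) applies. The case $n=0$ is trivial.

**Lower bound in part 1.** Suppose that, for some $a\in(0,1)$, the function $G_a$ is not a multiple of $F$ on $[-\rho,\rho]$, where $\rho=1-a$. Then $F\notin\operatorname{span}(F+G_a)$ on this interval. By (F2), there is an odd $o$ of norm one with $\int(F+G_a)\,do=0$ and $\int F\,do>0$. Lemma A.3(a), with $a_1=0$ and $a_2=a$, gives the lower bound.

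It remains to show that $F$ is exceptional when no such $a$ exists. In that case,
$$F(v+a)+F(v-a)=2K(a)F(v)\qquad(0<a<1,\ |v|\le1-a).\tag{3}$$
Setting $v=1/2$ shows that $K$ is bounded, continuous and positive on $(0,1/2]$. Let $\varphi$ be a smooth even probability density supported in $[-\delta,\delta]$, with $\delta\le1/2$. By (3), $F*\varphi$ is a positive multiple of $F$ on $[-1+\delta,1-\delta]$. Hence $F$ is smooth on $(-1,1)$.

Subtract $2F(v)$ from (3), divide by $a^2$, and let $a\to0$. This gives $F''=\kappa F$ with $\kappa=F''(1/2)/F(1/2)$. The odd increasing solutions with $F(1)=1$ are exactly the exceptional maps.

**Part 2.** We use the pairs labeled with $\bar c$, which reveal $t-t'$. For $F(t)=t$, take $W=t-t'$ as above.

For the sine, take $W=\sin\omega(t-t')$. Balance gives $\mathbb E[\sin\omega t']=0$, so
$$\mathbb E[Wg(x)]=q\sin\omega\cdot M(g),\qquad q=\mathbb E[\cos\omega t]\ge\cos\omega.$$
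A positive factor does not affect the maximizer, so (F1) gives $CN^{-1/2}$ when $\omega<\pi/2$. The hyperbolic case is identical, with $q=\mathbb E[\cosh\omega t]\ge1$.

For $\omega=\pi/2$, take $W=\sin\omega(t-t')+\lambda(t-t')$ with $\lambda=N^{-1/4}$. Since $|F(t)-t|\le1-|t|\le\cos\omega t$, we have $\mathbb E|u-t|\le q$. Therefore
$$\Big|\frac{\mathbb E[Wg(x)]}{q+\lambda}-M(g)\Big|\le\frac{2\lambda q}{q+\lambda}\le2\lambda.$$
By (F1), the error is at most $2\lambda+C/(\lambda\sqrt N)\le CN^{-1/4}$. ∎

**Corollary 3.3.** Take the distributions from the lower bound, with $\epsilon$ fixed and with the score functions of Lemma A.1. Let $g=+1$ on $S_1$ and $g=-1$ on $S_2$. For every $U$, we have $R(g)=(1-\theta\epsilon\Delta_1)/2$, where $\Delta_1\ne0$. After averaging over $U$, the expectations of $\psi_1+\psi_2$ under the two values of $\theta$ differ by $O(1/L)$. For large $L$, this contradicts unbiasedness. ∎

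### A.4 Proof of Theorem 3.4

Every admissible distribution has $m\ge m_0$, where $m_0=2\min\Pi-1>0$. For $\operatorname{Re}z\ge0$, write $t^{\langle z\rangle}=\operatorname{sgn}(t)|t|^z$, with $0^{\langle z\rangle}=0$. For a random element $(h,t)$ of $\{-1,+1\}\times[-1,1]$, define
$$f(z)=\mathbb E[t^{\langle z\rangle}],\qquad f_h(z)=\mathbb E[h\,t^{\langle z\rangle}].$$
These functions are analytic for $\operatorname{Re}z>0$, continuous up to the imaginary axis, and bounded by $1$. Let
$$d\eta_j(\xi)=\frac{j\,d\xi}{\pi(j^2+\xi^2)},\qquad\|\phi\|_*=\int|\phi(i\xi)|\,d\eta_1(\xi).$$

Similarity-confidence gives unbiased estimates of $f^2$ and $ff_h$. Although $f$ may have zeros, these products determine the odd moments stably.

**Lemma A.4.** *Let $(h,t)$ and $(\tilde h,\tilde t)$ satisfy $\mathbb EF(t)\ge m_0$ and $\mathbb EF(\tilde t)\ge m_0$. Put*
$$\delta=\|f^2-\tilde f^2\|_*+\|ff_h-\tilde f\tilde f_h\|_*.$$
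*Then $|\mathbb E[ht^j]-\mathbb E[\tilde h\tilde t^j]|\le e^{Cj}\delta$ for every odd $j\ge1$.*

*Proof.* For a bounded analytic $\phi$ on the right half-plane that is continuous up to the boundary, the Poisson–Jensen inequality (Garnett, 1981, Chapter II) states
$$\log|\phi(j)|\le\int\log|\phi(i\xi)|\,d\eta_j(\xi).\tag{4}$$
We also have $\eta_1/j\le\eta_j\le j\eta_1$ for $j\ge1$.

Fix an odd polynomial within $m_0/2$ of $F$. Its expectation at $t$ is at least $m_0/2$. Hence $|f(j_0)|=|\mathbb Et^{j_0}|\ge\gamma$ for some odd $j_0\le C$. Since $|f|\le1$, (4) at $j_0$ gives
$$\int\log(1/|f(i\xi)|)\,d\eta_1\le j_0\log(1/\gamma)\le C.$$
The same bound holds for $(f+\tilde f)/2$, because the equal mixture of the two laws also has $\mathbb EF\ge m_0$. Thus $\psi=f(f+\tilde f)/2$ satisfies $|\psi|\le1$ and $\int\log(1/|\psi(i\xi)|)\,d\eta_1\le C$.

Let $\phi=f_h-\tilde f_h$. The identity
$$2\psi\phi=(f+\tilde f)(ff_h-\tilde f\tilde f_h)-(f^2-\tilde f^2)\tilde f_h$$
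gives $\|\psi\phi\|_*\le\delta$. By (4) and Jensen's inequality,
$$\log|\phi(j)|\le\int\log|\psi\phi|\,d\eta_j+\int\log\frac1{|\psi|}\,d\eta_j\le\log(j\delta)+Cj.\qquad∎$$

We now prove the theorem. Let $P\in\mathcal P_k$ be an odd best approximation of $F$, and let $r=F-P$.

*Polynomial part.* From the $N$ pairs labeled with $\bar s$, form
$$\widehat W(z)=\frac1N\sum_i(2\bar s_i-1)^{\langle z\rangle},\qquad\widehat W_g(z)=\frac1N\sum_ig(x_i)(2\bar s_i-1)^{\langle z\rangle}.$$
Their means are $f^2$ and $ff_h$, where $h=g(x)$.

For each $g$, choose a law of $(\tilde h,\tilde t)$ with $\mathbb EF(\tilde t)\ge m_0$ that minimizes
$$\|\tilde f^2-\widehat W\|_*+\|\tilde f\tilde f_h-\widehat W_g\|_*$$
up to $1/N$. Since $L^1(\eta_1)$ is separable, the choice can be made from a fixed countable family. The true law is feasible, so the distance in Lemma A.4 satisfies
$$\delta_g\le2\|\widehat W-f^2\|_*+2\|\widehat W_g-ff_h\|_*+1/N.$$
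Applying (F1) to real and imaginary parts at each $z=i\xi$, and integrating over $\xi$, gives $\mathbb E\sup_g\delta_g\le C/\sqrt N$.

By (F3) and Cauchy's formula, the coefficients of $P$ are at most $2C^k$ in absolute value. Lemma A.4 therefore shows that $\mathbb E[\tilde hP(\tilde t)]$ estimates $\mathbb E[g(x)P(t)]$ with expected uniform error at most $Ce^{Ck}/\sqrt N$.

*Remainder.* Independence of the two instances and $m>0$ give
$$\mathbb E[g(x)r(t)]=\mathbb E\big[g(x)(r(t)-r(t'))\big]+\mathbb E[g(x)]\,\frac{\mathbb E[r(t)F(t')+r(t')F(t)]}{2\sqrt{\mathbb E[F(t)F(t')]}}.$$
Since $r$ and $F$ are odd, each integrand is invariant under $(t,t')\mapsto(-t',-t)$. By Theorem 3.1, it can be computed from a complete pair. Replace each expectation by a sample mean, and truncate the one under the square root from below at $m_0^2$. By (F1), the expected uniform error is at most $CA_k(F)/\sqrt n$. If $n=0$, estimate the remainder by zero.

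Adding the two estimates gives
$$\mathcal E(n,N)\le C\Big(\frac{A_k(F)}{\sqrt{n+1}}+\frac{e^{Ck}}{\sqrt N}\Big).$$
If $N\ge n+1$, then $N^{-1/2}\le2e^{-\Lambda/2}(n+1)^{-1/2}$, and $k=\lfloor\gamma\Lambda\rfloor$ with $\gamma$ small proves the claim. If $N<n+1$, then $\Lambda<2$, and it suffices to take $P=0$ and omit the polynomial part. ∎

### A.5 Proof of Theorem 3.5 and Corollary 3.6

Define
$$\Gamma_k=\sup\big\{A_k(G_a;[-\rho,\rho]):\ \rho>0,\ 8\rho\le a\le1-\rho\big\}.$$
By (F2) and Lemma A.3(b) with $a_1=a_2=a$,
$$\mathcal E(n,N)\ge\gamma\Gamma_k/\sqrt{n+1}\qquad(k\ge C_0\Lambda).\tag{5}$$
We show that, for a constant integer $L$ and all $k\ge1$,
$$A_{Lk}(F)\le2\Gamma_k+Ce^{-\gamma k}.\tag{6}$$
The theorem then follows from (5) and (6) with $k=\lceil C_1\Lambda\rceil$ and $C_1$ large.

*Local approximation.* Extend $F$ by $\pm1$ outside $[-1,1]$. Fix $t_0\in(0,1]$, and let $\ell=t_0/30$ and $J=[t_0-\ell,\min(t_0+\ell,1)]$. Choose $\mu\perp\mathcal P_k$ on $J$ with $\|\mu\|\le1$ and $\int F\,d\mu=A_k(F;J)$.

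For $a\in[t_0-2\ell,t_0-\ell]$, put $\rho=\max J-a$. Then $0<\rho\le3\ell$, $8\rho\le a\le1-\rho$, and $J-a\subset[-\rho,\rho]$. Hence
$$A_k(F;J)+\int F(t-2a)\,d\mu(t)=2\int G_a(t-a)\,d\mu(t)\le2\Gamma_k.$$
For every other real $a$, the left side is at most $2$. Average over $2a\sim\mathcal N(2t_0-3\ell,1/k)$. By Lemma A.2(1), the integral on the left has mean at most $e^{-k}$ in absolute value. Therefore
$$A_k(F;J)\le2\Gamma_k+4e^{-k\ell^2/2}+e^{-k}.$$
By oddness, the same bound holds on $-J$. On a small interval around $0$, analyticity gives an error of at most $Ce^{-\gamma k}$.

*Global approximation.* By compactness, the relative interiors of finitely many of these intervals $J_i$ cover $[-1,1]$. Let $P_i\in\mathcal P_k$ be a best approximation on $J_i$. By (F3), $|P_i|\le2C^k$ on $[-1,1]$. There is $\delta>0$ such that, for every $v\in[-1,1]$, some $J_{i(v)}$ contains $[v-\delta,v+\delta]\cap[-1,1]$.

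Let $B$ be the average of $(L-1)k$ independent signs with mean $t$. Then $Q(t)=\mathbb E[P_{i(B)}(t)]$ is a polynomial in $t$ of degree at most $Lk$. If $|B-t|\le\delta$, then $t\in J_{i(B)}$. Hoeffding's inequality gives
$$|F(t)-Q(t)|\le\max_iA_k(F;J_i)+2(1+2C^k)e^{-(L-1)k\delta^2/2}.$$
A large constant $L$ proves (6). ∎

**Corollary 3.6.** In part 1, Theorem 3.4 gives the upper bound. Theorem 3.5 gives the lower bound once $\Lambda$ exceeds a constant $\Lambda_0$. For smaller $\Lambda$, increase $N$ to $\lceil e^{\Lambda_0}\rceil(n+1)$, which cannot increase $\mathcal E$.

An odd piecewise linear map is Lipschitz and is linear near $0$. Near a kink $t_0$, it is an affine function plus a nonzero multiple of $|t-t_0|$. Hence $A_k(F)\asymp1/k$ by (F3).

For part 2, the two theorems show that $\mathcal E(0,N)$ decays polynomially if and only if $A_k(F)$ decays geometrically. The last item of (F3) concludes the proof. ∎

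### A.6 Proof of Theorem 3.7

Let $\tau=1/T\in(0,1)$. Then
$$F(t)=\frac{(1+t)^\tau-(1-t)^\tau}{(1+t)^\tau+(1-t)^\tau},\qquad F'(t)\asymp(1-|t|)^{\tau-1},\qquad|F''(t)|\le C(1-|t|)^{\tau-2}.$$
Since $F'$ is unbounded, $F$ is not exceptional, and Theorem 3.2 settles the balanced case. By symmetry, we now assume $\pi_+>1/2$.

**Upper bound.** For $0\le\delta\le1/10$, consider two families of functions on $[-\rho,\rho]$:
$$H_\delta(v)=F((1-\delta)v)\ \text{ with }\rho=1,\qquad H_\delta=G_{9/10-\delta}\ \text{ with }\rho=1/10.$$
Norms and approximation errors below are taken on $[-\rho,\rho]$. In both families, $F$ is evaluated at distance at least $(\rho-|v|+\delta)/2$ from $\pm1$. Thus, for $\delta>0$ and $v=\rho\cos\vartheta$,
$$|\partial_\vartheta^2H_\delta(\rho\cos\vartheta)|=|(\rho^2-v^2)H_\delta''(v)-vH_\delta'(v)|\le C\delta^{\tau-1}.$$
The Hölder continuity of $F$ and (F3) give
$$\|H_\delta-H_0\|_\infty\le C\delta^\tau,\qquad A_j(H_\delta)\le Cj^{-2}\delta^{\tau-1}.\tag{7}$$
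Taking $\delta=1/(10j^2)$ yields
$$A_j(H_0)\le C_1j^{-2\tau}.\tag{8}$$
For the first family, $H_0=F$, so Theorem 3.4 gives the upper bound.

**Lower bound.** From now on we use the second family. We first show that (8) is tight.

Let $P_j$ be a best approximation of $H_0$ of degree $j$. Apply Markov's inequality and (8) to the successive differences of $P_k,P_{\lfloor k/2\rfloor},\dots,P_1$. Since $\tau<1$, summing gives $\|P_k'\|_\infty\le Ck^{2-2\tau}$. For $0<h\le\rho$, it follows that
$$\gamma h^\tau\le\tfrac12\big(1-F(1-h)\big)\le H_0(\rho)-H_0(\rho-h)\le2A_k(H_0)+Chk^{2-2\tau}.$$
Taking $h$ to be a small constant times $k^{-2}$ gives
$$A_k(H_0)\ge\gamma_1k^{-2\tau}.\tag{9}$$

To keep the class prior exact, we need a measure that also annihilates $H_0+H_\delta$. Take $\delta=\delta_0k^{-2}$, with the constant $\delta_0\le1/10$ so small that (7) and (9) give $A_k(H_\delta)\ge\frac12\gamma_1k^{-2\tau}$. We claim that
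$$A_k(\alpha H_0+\beta H_\delta)\ge\gamma\max(|\alpha|,|\beta|)\,k^{-2\tau}\qquad\text{for all }\alpha,\beta\in\mathbb R.\tag{10}$$

Let $K=4C_1/\gamma_1\ge4$. If $|\beta|\ge K|\alpha|$, the triangle inequality and (8) bound the left side below by $\frac14\gamma_1|\beta|k^{-2\tau}$. If $|\beta|<K|\alpha|$, then for any integer $L\ge1$, (7) and (9) give
$$A_k(\alpha H_0+\beta H_\delta)\ge A_{Lk}(\alpha H_0+\beta H_\delta)\ge|\alpha|\big(\gamma_1L^{-2\tau}-KC\delta_0^{\tau-1}L^{-2}\big)k^{-2\tau}.$$
The bracket is positive for a large constant $L$, because $\tau<1$. This proves (10).

Apply (10) with $\alpha=1+\beta$. It shows that the distance from $H_0$ to $\mathcal P_k+\operatorname{span}(H_0+H_\delta)$ is at least $\gamma k^{-2\tau}/2$. Set $a_1=9/10$ and $a_2=9/10-\delta$, both of which lie in $[8\rho,1-\rho]$. By (F2), there is an odd $o\perp\mathcal P_k$ of norm one with
$$\Delta_1+\Delta_2=0,\qquad\Delta_1\ge\gamma k^{-2\tau}/2.$$
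Lemma A.3(b) with $k=\lceil C_0\Lambda\rceil$ completes the proof. ∎

## B. Discussions

### B.1 Choice of the Missing Label

The divergence bounds in Lemma A.3 hold for either label, conditionally on the features of the pair. By the chain rule for KL divergence, the lower bounds remain valid if the learner sees each incomplete pair and then adaptively chooses which label to request. They also remain valid when $F$ is unknown to the learner.

### B.2 Limitations

Our results concern the 0-1 loss and a fixed class $\mathcal G$. They are distribution-free, like the bounds of Tate et al. (2025), and the hard distributions have rapidly varying posteriors. Smoothness assumptions on the posterior may therefore allow faster rates. For general $F$, Theorem 3.5 requires analyticity near $0$ and an arbitrarily small but fixed tolerance on the class prior. We removed this tolerance only for temperature scaling with $T>1$. Finally, the learner of Theorem 3.4 establishes a statistical rate, and we do not claim that it is computationally efficient.
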